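# DESIGN-MATCHING PRIORS FOR THOMPSON SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A probability matching prior calibrates credible bounds for a sample of fixed size, but a bandit chooses its own sample sizes. We determine which priors match on the data that a bandit collects. In regular exponential families, all asymptotically optimal policies have the same locally averaged coverage error at order $(\log T)^{-1/2}$. This term vanishes exactly when the fixed-sample matching prior is multiplied by $K_{\inf}^{-1/2}$ for each suboptimal arm, where $K_{\inf}$ is the Burnetas–Katehakis information. Priors that are independent across arms therefore fail. Thompson sampling (TS) with a clipped form of this joint prior attains the Burnetas–Katehakis regret constant and calibrates its own posterior. Its one-sided credible bounds for arm means and gaps have coverage error at most $(\log T)^{-1+o(1)}$, without averaging, under a condition on the information projection. The condition holds for all Gamma instances with unknown shapes, and all Gaussian instances with unknown variances, that have a unique optimal mean. For Gamma rewards the exponent is sharp: no smooth prior achieves error $o(1/\log T)$ locally uniformly under any optimal policy.

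## 1 INTRODUCTION

The posterior in Thompson sampling chooses the arms (Thompson, 1933), and it is also the natural report of what was learned. These two uses interfere. An arm whose rewards run low is sampled less, so its posterior tends to stay too low. We ask whether one prior can give both optimal regret and accurate frequentist coverage on the data that TS collects.

With nuisance parameters, the regret of TS depends on the prior (Honda & Takemura, 2014; Lee et al., 2023; 2024). For Gamma rewards, Anonymous (2027) constructs information-tempered matching (ITM) priors that attain the constant of Burnetas & Katehakis (1996) and are first-order probability matching. Matching means that one-sided credible bounds from $n$ independent observations have coverage error $O(n^{-1})$ instead of $O(n^{-1/2})$ (Welch & Peers, 1963). This is a fixed-sample property. We show that it is lost under TS, and we restore it.

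For adaptive data, Du et al. (2025) show that credible sets and Wald sets agree to leading order. Under Gaussian TS, suboptimal arms have normal limits and tied optimal arms do not (Han, 2026). Wang et al. (2026) quantify bias and the resulting distortion of $Z$-tests under UCB-type rules. Reweighting and simulation give alternatives to the posterior (Hadad et al., 2021; Cho et al., 2025). We know of no earlier Edgeworth expansion under TS.

Our methods build on sequential analysis. Averaging coverage over the parameter is Woodroofe's (1986) method of very weak expansions, developed further by Sun (1994) and Woodroofe & Coad (1997). For a single stopped sample, objective priors acquire the square root of the expected sample size (Ye, 1993; Sun & Berger, 2008). Woodroofe & Keener (1987) and Lai & Wang (1994) expand the laws of stopped random walks. In a bandit, each arm's sample size is set by the other arms, and changing the prior changes the sampling rule.

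We introduce the *design-matching* prior. If $\pi_0$ is a fixed-sample matching prior and $a^\star$ is the arm with the largest mean $\mu^\star$, its unclipped form is

$$\pi^\dagger(\theta_1,\dots,\theta_K)=\prod_j\pi_0(\theta_j)\prod_{j\ne a^\star}K_{\inf}(\theta_j,\mu^\star)^{-1/2}. \tag{1}$$

Contributions.

1. *A matching equation for all optimal policies.* Optimal regret determines the leading averaged coverage error. We find every limiting prior that removes it (Theorem 3 and Corollary 4).
2. *Optimal regret with a calibrated posterior.* We prove a pointwise coverage expansion under TS. With the design-matching prior, TS is optimal and the leading error vanishes (Theorem 5).
3. *The sharp exponent.* For Gamma rewards, ITM has error of exact order $(\log T)^{-1/2}$. No smooth prior and optimal policy can improve on the exponent $-1$ attained here (Corollary 6 and Theorem 7).

## 2 MODEL AND DESIGN-MATCHING PRIOR

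Rewards have density

$$f_\lambda(x)=\exp\{\lambda\cdot S(x)-\Lambda(\lambda)\},\qquad S(x)=(x,S_2(x),\dots,S_d(x)),$$

with respect to a fixed measure. The family is minimal and its natural parameter space is open. We index it by $\theta=\mathbb ES(X)$, which ranges over an open set $\Theta$, and write $\Sigma(\theta)$ for the covariance of $S(X)$. The reward mean $\mu$ is the first coordinate of $\theta$, and the reward variance is $\sigma^2=\Sigma_{11}$.

The nuisance parameter $\nu$ consists of the last $d-1$ coordinates of $\lambda$. The pair $(\mu,\nu)$ is an orthogonal chart, in which

$$\partial_\mu=\sigma^{-2}(\Sigma e_1)\cdot\nabla_\theta . \tag{2}$$

Prior densities and parameter integrals refer to $d\mu\,d\nu$. The fixed-sample matching priors are $w(\nu)/\sigma$, with $w$ arbitrary (Tibshirani, 1989).

Let $D(\theta,\vartheta)=\mathrm{KL}(P_\theta,P_\vartheta)$. For $b\in\mu(\Theta)$, define

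$$K_{\inf}(\theta,b)=\min\{D(\theta,\vartheta):\mu(\vartheta)\ge b\}.$$

The sublevel sets of $D(\theta,\cdot)$ are compact, locally uniformly in $\theta$ (Barndorff-Nielsen, 1978, Chapter 9). Hence the minimum is attained. Shifting a minimizer along $e_1$ shows that $K_{\inf}$ is locally Lipschitz.

Fix $K\ge2$. Let $\mathcal U\subset\Theta^K$ contain the instances $\boldsymbol\theta$ with a unique optimal arm $a^\star$, and let $\mathcal U_a\subset\mathcal U$ contain those with $a\ne a^\star$. Write $J_a=K_{\inf}(\theta_a,\mu^\star)$ and $\sigma_a=\sigma(\theta_a)$. Let $N_a(t)$ count the pulls of arm $a$ in the first $t$ rounds. We call a policy *optimal* if

$$\sup_{\boldsymbol\theta\in\mathcal C}\mathbb E[T-N_{a^\star}(T)]\le T^{o(1)}\quad\text{for every compact }\mathcal C\subset\mathcal U, \tag{3}$$

and $\mathbb EN_a(T)/\log T\to1/J_a$ at every instance in $\mathcal U_a$, for every $a$. The second condition is attainment of the Burnetas–Katehakis constant.

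Let $Q_{a,T}(\alpha)$ be the posterior $\alpha$-quantile of $\mu_a$ after $T$ rounds, defined arbitrarily if the posterior is improper. The *coverage error* is

$$\mathcal E_{a,T}(\boldsymbol\theta,\alpha)=\mathbb P_{\boldsymbol\theta}\{\mu_a\le Q_{a,T}(\alpha)\}-\alpha,\qquad 0<\alpha<1.$$

We write $\varphi$ and $z_\alpha$ for the standard normal density and quantile. Throughout, $L=\log T$, and $\widetilde O(x)$ means $O(x(\log L)^C)$ for some constant $C$.

### 2.1 Gamma rewards

For mean $\mu$ and shape $k$, we have $S(x)=(x,\log x)$, $\nu=k$ and $\sigma=\mu/\sqrt k$. With $\psi$ the digamma function, put

$$A(k)=k\psi(k)-k-\log\Gamma(k),\qquad h(k)=\log k-\psi(k),$$

so that $h'(k)=-A'(k)/k<0$. Anonymous (2027, Theorem 3) proves that, for $\mu<b$, the unique minimizer defining $K_{\inf}$ is $(b,q)$, where

$$h(q)=h(k)+\frac\mu b-1-\log\frac\mu b,\qquad q<k,\qquad K_{\inf}=A(k)-A(q). \tag{4}$$

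The divergence has positive second derivative in $q$.

For $\eta>0$, the ITM prior is $\pi_\eta=\mu^{-1}A'(k)[1+e^{2A(k)}]^{-\eta}$. It is comparable to $\{\mu k(1+k)^\eta\}^{-1}$, and its posterior is proper after two distinct observations (Anonymous, 2027, equation (70) and Theorem 2).

### 2.2 Prior regularity

The prior used to compute $Q_{a,T}$ is the *reporting prior*. It may depend on $T$, and it need not be the prior used for sampling.

**Assumption 1** (Reporting prior). *After rescaling, the densities $\pi_T$ converge locally uniformly on $\mathcal U$ to a positive continuous $\pi$. Moreover $\pi_T\le T^{o(1)}\bar\pi^{\otimes K}$, where $\bar\pi$ is positive and continuous and, for some $n_1$, $\int e^{-n_1D(y,\vartheta)}\bar\pi(\vartheta)\,d\vartheta<\infty$ for all $y\in\Theta$.*

A *base prior* $\pi_0$ is a smooth positive proper prior or, for Gamma rewards, an ITM prior. Fix a base prior and a smooth positive $w$. Let $M_t=\log\log(t+16)$, and let $[x]_M$ denote $x$ clipped to $[1/M,M]$. The design-matching prior after $t$ rounds is

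$$\pi_t^\dagger=G_t\,\pi_0^{\otimes K},\qquad G_t(\boldsymbol\theta)=\prod_{j=1}^K\left[\frac{w(\nu_j)}{\pi_0(\theta_j)\,\sigma_j\sqrt{K_{\inf}(\theta_j,\mu^\star)}}\right]_{M_t}. \tag{5}$$

An arm with the largest mean contributes $[+\infty]_{M_t}=M_t$. On each compact subset of $\mathcal U$, for all large $t$,

$$\frac{\pi^\dagger_t}{M_t}=\pi^\dagger:=\pi_0(\theta_{a^\star})\prod_{j\ne a^\star}\frac{w(\nu_j)}{\sigma_j\sqrt{J_j}}. \tag{6}$$

Thus Assumption 1 holds. For ITM we take $w=\pi_0\sigma$, which gives (1).

TS pulls every arm twice. In round $t+1$ it then draws an instance from the posterior under $\pi_t^\dagger$ and pulls that instance's best arm. This rule does not use the horizon. Ordinary TS is the case $G_t\equiv1$.

### 2.3 Regular instances

The pointwise expansion needs two further conditions.

**Assumption 2** (Density). *For each compact subset of $\Theta$, there is an $n$ such that $\sum_{i\le n}S(X_i)$ has a density that is bounded uniformly over the subset.*

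An instance in $\mathcal U$ is *regular* if the following hold for every suboptimal arm $a$:

- The minimizer $\theta_a^+$ defining $J_a$ is unique.
- The Hessian of $D(\theta_a,\cdot)$ along $\{\mu=\mu^\star\}$ is positive definite at $\theta_a^+$.
- The minimizer changes the nuisance parameter: $\nu(\theta_a^+)\ne\nu(\theta_a)$.

By the implicit function theorem, regular instances form an open set on which each $J_a$ is smooth.

For Gamma rewards, all of $\mathcal U$ is regular by (4). The sum $\sum X_i$ has a bounded density once $nk\ge1$. It is independent of $n\log\bar X-\sum\log X_i$, which is distributed as a sum of independent $-\log\mathrm{Beta}(k,i/n)$ variables, $1\le i<n$ (Anonymous, 2027, Lemma 15). That sum has characteristic function $O(|u|^{-(n-1)/2})$, which is integrable for $n\ge4$. Assumption 2 follows.

For Gaussian rewards with unknown variance, $n=3$ suffices. The minimizer has variance $\sigma_a^2+(\mu^\star-\mu_a)^2$, so again all of $\mathcal U$ is regular.

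## 3 THE MATCHING EQUATION FOR OPTIMAL POLICIES

This section needs neither Assumption 2 nor regularity of the instance. It includes discrete and one-parameter families.

**Theorem 3** (Universal coverage error). *Consider any optimal policy and any reporting prior satisfying Assumption 1. For every smooth $\xi$ with compact support in $\mathcal U_a$,*

$$\sqrt{L}\int\xi\,\pi_T\,\mathcal E_{a,T}(\boldsymbol\theta,\alpha)\,d\boldsymbol\theta\ \longrightarrow\ -\varphi(z_\alpha)\int\pi\,\sigma_a\sqrt{J_a}\;\partial_{\mu_a}\xi\,d\boldsymbol\theta . \tag{7}$$

*Proof.* Let $\mathbf y$ collect the arms' empirical averages of $S$ at time $T$. Inside $\mathcal U_a$, choose a compact neighborhood $\mathcal C$ of the support of $\xi$ and a compact neighborhood $\mathcal C'$ of $\mathcal C$. Put

$$\mathcal H=\{\mathbf y\in\mathcal C,\ \min_jN_j(T)\ge\epsilon L\}.$$

For small $\epsilon$, Lemma 8 and (15) give $\mathbb P_{\boldsymbol\theta}(\mathcal H^c)=O(T^{-c})$ on the support of $\xi$. We may therefore restrict to $\mathcal H$.

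Let $\mathbb M=\int\mathbb P_{\boldsymbol\theta}\,\pi_T\,d\boldsymbol\theta$, and let $\Pi$ denote posterior expectation. The policy's action probabilities cancel from the posterior. Hence, for integrable functions $g$ of the instance and the history,

$$\int\pi_T\,\mathbb E_{\boldsymbol\theta}[g;\mathcal H]\,d\boldsymbol\theta=\int_{\mathcal H}\Pi[g]\,d\mathbb M. \tag{8}$$

Lemma 9 gives $\Pi(\mathcal C')\ge1/2$ on $\mathcal H$, so (8) implies $\mathbb M(\mathcal H)=O(1)$.

Set $\chi=\mathbf 1\{\mu_a\le Q_{a,T}(\alpha)\}-\alpha$, so that $\Pi[\chi]=0$. Expand $\xi$ to first order at $\mathbf y$. By Lemma 9, the standardized parameters of the arms are asymptotically independent normals under $\Pi$. For $u\sim N(0,\Sigma)$,

$$\mathbb E[u\,\mathbf 1\{u\cdot e_1\le\sigma z\}]=-\varphi(z)\,\Sigma e_1/\sigma.$$

Together with (2), this gives, uniformly on $\mathcal H$,

$$\Pi[\xi\chi]=-\varphi(z_\alpha)\,N_a(T)^{-1/2}\,\Pi[\sigma_a\partial_{\mu_a}\xi]+o(L^{-1/2}).$$

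Apply (8) to both sides. The left side of (7) becomes

$$-\varphi(z_\alpha)\int\pi_T\,\sigma_a\,\partial_{\mu_a}\xi\;\mathbb E_{\boldsymbol\theta}\big[\sqrt{L/N_a(T)};\mathcal H\big]\,d\boldsymbol\theta+o(1).$$

On $\mathcal H$ the ratio $L/N_a(T)$ is bounded, and it tends to $J_a$ in probability by Lemma 8. Bounded convergence finishes the proof. □

**Corollary 4** (Design-matching priors). *The limit in (7) vanishes for all $a$ and $\xi$ exactly when, on each region with a given optimal arm,*

$$\pi(\boldsymbol\theta)=W\big(\theta_{a^\star},(\nu_j)_{j\ne a^\star}\big)\prod_{j\ne a^\star}\frac1{\sigma_j\sqrt{J_j}} \tag{9}$$

*for some function $W$. No limit of product priors has this form. If (9) fails, then for some $a$ and some compact $\mathcal C\subset\mathcal U_a$, every optimal policy satisfies*

$$\liminf_{T\to\infty}\sqrt{\log T}\,\sup_{\mathcal C}|\mathcal E_{a,T}(\cdot,\alpha)|>0.$$

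*Proof.* The limits vanish exactly when each $\pi\sigma_a\sqrt{J_a}$ has zero distributional derivative in $\mu_a$. With the other coordinates fixed, $\mu_a$ ranges over an interval, so this condition is (9).

Now compare two values $\mu_a'<\mu_a$ with the same $\nu_a$. For a limit of product priors, the ratio of their densities does not depend on $\mu^\star$. Under (9), the ratio diverges as $\mu^\star\downarrow\mu_a$. The last claim follows from any $\xi$ with a nonzero limit. □

Near a tie, $J_a=O((\mu^\star-\mu_a)^2)$. Thus (9) is not integrable there, which is why (5) needs a cutoff.

## 4 CONSEQUENCES FOR THOMPSON SAMPLING

Averaging could hide errors that oscillate with the instance. The next theorem excludes this for TS. It also shows that the prior required by the design can be used to run the design.

**Theorem 5** (Optimal regret with a calibrated posterior). *Run TS with either $\pi_0^{\otimes K}$ or $\pi_t^\dagger$.*

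*(a) The policy is optimal.*

*(b) Suppose Assumptions 1 and 2 hold. Suppose also that, near a regular instance, the reporting prior equals a smooth $\pi$ for all large $T$. Then, for every suboptimal arm and every fixed $\alpha$, uniformly near that instance,*

$$\mathcal E_{a,T}(\boldsymbol\theta,\alpha)=\frac{\varphi(z_\alpha)}{\sqrt{\log T}}\cdot\frac{\partial_{\mu_a}\big(\pi\sigma_a\sqrt{J_a}\big)}{\pi}+\widetilde O\Big(\frac1{\log T}\Big). \tag{10}$$

*(c) Suppose Assumption 2 holds and the reporting prior is $\pi_T^\dagger$. Then the posterior $\alpha$-quantiles of every arm mean, and of every gap $\mu_{a^\star}-\mu_a$ with $a\ne a^\star$, have coverage error $\widetilde O(1/\log T)$. The bound is uniform on compact sets of regular instances.*

*Proof sketch.* The factor $G_t$ changes posterior probabilities by at most a power of $\log\log T$. Part (a) then follows from a bound on the posterior odds against the optimal arm.

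For (b), let $y_n$ be the average of $S$ over the first $n$ rewards of arm $a$. The wait between pulls $n$ and $n+1$ is nearly exponential, with mean proportional to $\exp\{nK_{\inf}(y_n,\mu^\star)\}$. Only the latest waits affect the logarithm of their sum. Hence $N_a(T)$ is, up to a small error, the time at which $nK_{\inf}(y_n,\mu^\star)$ plus a stationary perturbation crosses a level near $\log T$.

The minimizer changes the nuisance parameter. For this reason the crossing statistic and the sample mean have a nondegenerate joint density. That density controls the approximation errors and lets us replace the sum over $n$ by an integral. Theorem 3 then identifies the coefficient. Appendices B and C give the full proof. □

Part (c) also applies to logs of ordinary TS. Weighting independent posterior draws by $G_T$ removes the leading error.

## 5 THE SHARP RATE FOR GAMMA REWARDS

Write $(\mu,k)$ for the parameters of a suboptimal arm $a$. Put $s=\log(\mu/\mu^\star)$ and $J=J_a$. Differentiating (4) gives

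$$\partial_sJ=q(e^s-1),\qquad \partial_s^2J=qe^s+\frac{(e^s-1)^2}{h'(q)},\qquad \partial_kJ=A'(k)\Big(1-\frac qk\Big). \tag{11}$$

For ITM, $\pi_\eta\sigma$ does not depend on $\mu$. Equations (10) and (11) therefore give the following.

**Corollary 6** (Coverage of ITM-TS). *For every $\eta>0$ and every instance in $\mathcal U_a$, the posterior of ordinary ITM-TS satisfies*

$$\mathcal E_{a,T}=-\frac{\varphi(z_\alpha)\,q\,(1-\mu/\mu^\star)}{2\sqrt{k\{A(k)-A(q)\}\log T}}+\widetilde O\Big(\frac1{\log T}\Big).$$

Its upper credible bounds thus eventually undercover at every such instance. For small gaps, the leading term is close to $-\varphi(z_\alpha)/\sqrt{2\log T}$. Halving it requires raising $T$ to the fourth power.

With a fixed sample size, one Gamma prior also removes the error of order $1/n$ (DiCiccio & Young, 2010). Under optimal sampling this is impossible.

**Theorem 7** (No second-order matching). *Consider Gamma rewards, any optimal policy, and a reporting prior satisfying Assumption 1 with $\pi_T\to\pi$ locally in $C^2$. For each $a$, there is a compact $\mathcal C\subset\mathcal U_a$ such that*

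$$\liminf_{T\to\infty}\ \log T\cdot\max_{\alpha\in\{1/4,3/4\}}\ \sup_{\mathcal C}|\mathcal E_{a,T}(\cdot,\alpha)|>0.$$

*Proof.* Suppose not. By Theorem 3, $\pi\sigma_a\sqrt J$ does not depend on $\mu$. With the other arms fixed, we can therefore write $\pi=A'(k)W(k)/(\mu\sqrt J)$ for a positive $W$.

*Step 1: the second-order term.* Let

$$\chi=\mathbf 1\{Q_{a,T}(\tfrac14)<\mu\le Q_{a,T}(\tfrac34)\}-\tfrac12.$$

Work on the event $\mathcal H$ from the proof of Theorem 3. Let $n=N_a(T)$, and let $(\hat\mu,\hat k)$ be the maximum likelihood estimate. Standardize by

$$x=\sqrt{n\hat k}\,(\mu-\hat\mu)/\hat\mu,\qquad x'=\sqrt{nA'(\hat k)/\hat k}\,(k-\hat k).$$

Up to a constant, the log likelihood is $n$ times the sum of $-k(\hat\mu/\mu+\log\mu)$ and a function of $k$. By Lemma 9, up to relative error $\widetilde O(1/L)$, the pair $(x,x')$ is independent of the other arms and has posterior density

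$$\varphi(x)\varphi(x')\{1+n^{-1/2}(\beta x^3+\beta'x^2x'+c_1x+c_2x'+c_3x'^3)\}.$$

Here $\beta=2/(3\sqrt{\hat k})$, $\beta'=-1/\big(2\sqrt{\hat kA'(\hat k)}\big)$, and the $c_i$ are bounded.

Put $z=z_{3/4}$ and $m_2=-2z\varphi(z)\ne0$. The quartiles of $x$ are $\pm z+n^{-1/2}\{\beta(z^2+2)+c_1\}+\widetilde O(1/L)$. Gaussian integration gives

$$\Pi[x\chi]=\frac{m_2\beta}{\sqrt n}+\widetilde O(L^{-1}),\quad \Pi[x'\chi]=\frac{m_2\beta'}{\sqrt n}+\widetilde O(L^{-1}),\quad \Pi[x^2\chi]=m_2+\widetilde O(L^{-1/2}).$$

Against $\chi$, all other standardized first moments are $\widetilde O(L^{-1})$, and all other second moments are $\widetilde O(L^{-1/2})$. Expanding a test function $\xi$ to second order therefore yields

$$\Pi[\xi\chi]=\frac{m_2}{n}\,\Pi[\mathcal L\xi]+o(1/L),\qquad \mathcal L=\frac1{2k}\Big(\partial_s^2+\frac13\partial_s\Big)-\frac1{2A'(k)}\partial_k.$$

Applying (8) as before gives

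$$L\int\xi\,\pi_T\{\mathcal E_{a,T}(\cdot,\tfrac34)-\mathcal E_{a,T}(\cdot,\tfrac14)\}\,d\boldsymbol\theta\ \longrightarrow\ m_2\int\pi J\,\mathcal L\xi\,d\boldsymbol\theta. \tag{12}$$

*Step 2: the obstruction.* By our supposition, the limit in (12) vanishes for every $\xi$. Since $\pi J\,d\mu=A'W\sqrt J\,ds$, integration by parts gives

$$\frac{A'W}{k}\Big(\partial_s^2-\frac13\partial_s\Big)\sqrt J+\partial_k\big(W\sqrt J\big)=0. \tag{13}$$

Multiplying by $2\sqrt J/W$, we obtain

$$\frac{2W'}{W}J+\partial_kJ+\frac{A'}k\Big\{\partial_s^2J-\frac{(\partial_sJ)^2}{2J}-\frac{\partial_sJ}3\Big\}=0. \tag{14}$$

Fix $k$ and let $s\to-\infty$. Then $q\to0$, $h'(q)\to-\infty$ and $J\to\infty$. By (11), the expression in braces tends to zero and $\partial_kJ\to A'(k)>0$. The first term of (14) is either identically zero or unbounded. Both cases contradict (14). □

If $J$ is replaced by a constant, (13) reduces to $W'=0$. This recovers the fixed-sample prior $A'(k)/\mu$ of DiCiccio & Young (2010).

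## 6 CONCLUSION

The information that sets optimal regret also sets the leading miscalibration of the posterior. Dividing a matching prior by its square root removes that error and preserves the regret constant of TS. For Gamma rewards the resulting rate is optimal among smooth priors, up to powers of $\log\log T$.

The results are asymptotic and exclude tied optimal arms. The gain concerns one-sided bounds, medians and the balance of the two tails, since the leading errors cancel in the total coverage of an equal-tailed interval.

## A PULL COUNTS AND POSTERIOR EXPANSIONS

Put $\ell=(\log L)^2$ and $t_0=\lceil\sqrt T\rceil$. A quantity is *negligible* if it is $O(L^{-p})$ for every $p$; an example is $e^{-c\ell}$. Constants in the bounds are uniform over a small neighborhood of the instance under discussion.

Each arm reads its rewards from an independent iid stream. Let $y_{j,n}$ average $S$ over the first $n$ entries of stream $j$. When this average equals $y\in\Theta$, the likelihood is proportional to $e^{-nD(y,\vartheta)}$. We use the standard bounds

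$$D(y,\vartheta)\ge c\min\{|y-\vartheta|^2,1\},\qquad \mathbb P(|y_{j,n}-\theta_j|>x)\le Ce^{-cnx^2}\quad(0<x\le1). \tag{15}$$

The integral in Assumption 1 is a finite Laplace transform in $y$ times a continuous function, so it is locally bounded. The one-arm posterior normalizer is at least $cn^{-d/2}$. Thus, for $y$ in a compact set and $n\ge n_1$, the one-arm posterior under $\bar\pi$ or a base prior satisfies

$$\Pi(F)\le Cn^{d/2}\exp\Big\{-(n-n_1)\inf_{\vartheta\in F}D(y,\vartheta)\Big\}. \tag{16}$$

**Lemma 8** (Pull counts). *Suppose (3) holds. For some $\epsilon,c>0$, with probability $1-O(T^{-c})$,*

$$N_{a^\star}(t_0)\ge t_0/2\quad\text{and}\quad\min_jN_j(t_0)\ge\epsilon L.$$

*Also $\mathbb P\{N_a(T)\le(1-\kappa)L/J_a\}\to0$ for $a\ne a^\star$ and $0<\kappa<1$. If the policy is optimal, then $N_a(T)/L\to1/J_a$ in probability.*

*Proof.* Markov's inequality handles $a^\star$. For $a\ne a^\star$ we use the change of measure of Lai & Robbins (1985). Replace $\theta_a$ by some $\theta'$ with mean above $\mu^\star$, and apply (3) at the new instance. For $n<t\le T$,

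$$\mathbb P\{N_a(t)\le n\}\le\frac{e^xT^{o(1)}}{t-n}+\mathbb P\Big\{\max_{n'\le n}\sum_{i\le n'}\log\frac{dP_{\theta_a}}{dP_{\theta'}}(X_i)>x\Big\}.$$

For the first claim, take $(t,n,x)=(t_0,\epsilon L,L/4)$. When $\epsilon$ is small, a Chernoff bound on the sum of absolute log ratios makes the last term $O(T^{-c})$.

For the second, take $(t,n,x)=(T,(1-\kappa)L/J_a,(1-\kappa/2)L)$ and choose $D(\theta_a,\theta')$ close to $J_a$. The last term tends to zero by the strong law. This lower-tail bound and convergence of the mean give the third claim. □

Write $\varphi_\Sigma$ for the $N(0,\Sigma)$ density.

**Lemma 9** (Posterior expansion). *Suppose Assumption 1 holds. Consider histories with counts $n_j\ge\epsilon L$ and averages $\mathbf y=(y_j)$ in a compact subset of $\mathcal U$. Put $u_j=\sqrt{n_j}(\vartheta_j-y_j)$. The posterior probability of $\max_j|u_j|>\ell$ is negligible. Elsewhere, the posterior density of $(u_j)$ is $\{1+o(1)\}\prod_j\varphi_{\Sigma(y_j)}(u_j)$.*

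*If $\log\pi_T$ is bounded in $C^2$ near the compact set, this density is*

$$\{1+\widetilde O(1/L)\}\prod_j\varphi_{\Sigma(y_j)}(u_j)\{1+n_j^{-1/2}P_j(u_j)\}. \tag{17}$$

*Here $P_j$ is the cubic Taylor term of $-D(y_j,\cdot)$ plus the linear Taylor term, in arm $j$, of the log prior density in this chart. The same holds in the chart $(\mu,\nu)$, with the inverse Fisher information in place of $\Sigma$.*

*Proof.* Take a small ball of fixed radius around $\mathbf y$, on which $\pi_T$ is bounded above and below. By domination and (16), the posterior mass outside the ball is at most

$$T^{o(1)}\sum_jn_j^{d/2}e^{-cn_j}=O(T^{-c'}).$$

Inside the ball, $n_jD(y_j,\vartheta_j)$ is comparable to $|u_j|^2$. This gives the first claim.

For $|u_j|\le\ell$, Taylor's formula gives the quadratic and cubic terms of $n_jD$ with remainder $\widetilde O(1/n_j)$. The log prior is constant up to $o(1)$. Under the $C^2$ bound it is affine up to $\widetilde O(1/L)$. Exponentiate, and note that odd polynomials do not change the normalizer. □

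## B PROOF OF THEOREM 5(a)

For $b<\mu^\star$, let $\mathcal O_n$ be the posterior odds of $\{\mu<b\}$ under $\pi_0$ after $n$ rewards of the optimal arm. For ITM, Anonymous (2027) proves that their expectations are summable. We need local uniformity and general base priors, so we give a direct argument.

**Lemma 10** (Summable odds). *For every base prior, $\sum_{n\ge2}\mathbb E\mathcal O_n\le C$.*

*Proof.* Let $\lambda^\star$ be the natural parameter of the optimal arm, and put $p_n(\lambda)=\prod_{i\le n}f_\lambda(X_i)$. Choose $r\in(0,1)$ so that the closed ball of radius $2r$ about $\lambda^\star$ consists of parameters with mean above $b$.

For $|u|\le r$, apply Jensen's inequality to the uniform law on the ball of radius $r/n$ about $\lambda^\star+u$. The linear term of $\log p_n$ averages to zero. Hence, for every sample,

$$\int_{\mu\ge b}p_n\,d\pi_0\ge cn^{-d}\,p_n(\lambda^\star+u).$$

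By Tonelli's theorem, with $u$ chosen separately for each $\lambda$,

$$\mathbb E\mathcal O_n\le Cn^d\int_{\mu<b}\rho(\lambda)^n\,d\pi_0,\qquad \rho(\lambda)=\inf_{|u|\le r}\int\frac{f_{\lambda^\star}f_\lambda}{f_{\lambda^\star+u}}.$$

If $\mu(\lambda)<b$, then $|\lambda-\lambda^\star|>2r$. Take $u$ of length $r$ in the direction $\lambda-\lambda^\star$. Convexity along that line gives

$$\begin{aligned}\log\rho(\lambda)&\le\Lambda(\lambda-u)-\Lambda(\lambda)+\Lambda(\lambda^\star+u)-\Lambda(\lambda^\star)\\&\le2\Lambda(\lambda^\star+u)-\Lambda(\lambda^\star+2u)-\Lambda(\lambda^\star)\le-c.\end{aligned}$$

It remains to show that $\int_{\mu<b}\rho^2\,d\pi_0<\infty$. This is immediate for proper priors.

For ITM, the choice $u=(r/2,-r/2)$ gives $\rho\le C\,\mathbb E_{\mu,k}[X^{r/2}e^{-rX/2}]$. By Jensen's inequality this is at most $C\mu^{r/2}$. For $k\le1$ it is also at most $Ck$, because the density of $\log X$ is at most $k^ke^{-k}/\Gamma(k)\le Ck$. Thus $\rho^2\le C\mu^{r/2}\min(k,1)$, which is integrable against $\{\mu k(1+k)^\eta\}^{-1}$ on $\{\mu<b\}$. □

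We now show that, for $\kappa>0$ and $t\in\{t_0,T\}$,

$$\mathbb E\big(N_a(t)-(1+\kappa)\log t/J_a\big)^+=\widetilde O(1). \tag{18}$$

The decomposition follows Agrawal & Goyal (2013). Let $\Pi_0$ be the posterior under $\pi_0^{\otimes K}$. Up to round $T$, the sampling posterior $\Pi$ is within a factor $M_T^{2K}$ of $\Pi_0$.

Choose $b<\mu^\star$ and a ball $V$ about $\theta_a$ on which $K_{\inf}(\cdot,b)\ge J_a(1+\kappa/2)/(1+\kappa)$. A pull of $a$ made at count $n\ge(1+\kappa)\log t/J_a$ is of one of three kinds.

1. *All sampled means are below $b$.* Let $n'$ be the count of the optimal arm. Independence under $\Pi_0$ gives
$$\Pi(\text{all means}<b)\le M_T^{4K}\,\mathcal O_{n'}\,\Pi(a^\star\text{ has the largest mean}).$$
The optimal arm is pulled at most once at each count. The expected number of these rounds is therefore at most $M_T^{4K}\sum_{n'}\mathbb E\mathcal O_{n'}=\widetilde O(1)$.
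2. *The average $y_{a,n}$ is outside $V$.* Each $n$ contributes at most one pull. By (15), the expected total is $O(1)$.
3. *The average is in $V$ and the sampled mean of $a$ is at least $b$.* By (16), this has probability at most $t^{-1-\kappa/2+o(1)}$ in each round.

This proves (18), and hence (3). Lemma 8 supplies the corresponding lower bound on $\mathbb EN_a(T)$. □

## C PROOF OF THEOREM 5(b) AND (c)

Fix a regular instance and a suboptimal arm $a$. Write

$$\theta=\theta_a,\quad \Sigma=\Sigma(\theta),\quad \sigma=\sigma_a,\quad z=z_\alpha,\quad y_n=y_{a,n},\quad N=N_a(T).$$

Let $Y_i=S(X_i)$ along the stream of arm $a$. Put $J(y)=K_{\inf}(y,\mu^\star)$, with gradient $g$ and Hessian $H$ at $\theta$. The envelope theorem gives $g=\lambda(\theta)-\lambda(\theta_a^+)$. By regularity, $g$ and $e_1$ are linearly independent. Set

$$n_0=\frac L{J_a},\quad \delta=\frac\ell{\sqrt L},\quad m=\lceil\ell^2\rceil,\quad Z_n=\sqrt n(y_n-\theta),\quad W_i=J_a+g\cdot(Y_i-\theta).$$

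### C.1 Waiting times and a typical event

As in Fan & Glynn (2022), we study the waits between pulls. Continue TS beyond round $T$ with its prior held fixed. Let $\omega_t$ be the conditional probability of pulling $a$ in round $t+1$, and let $\tau_n$ be the round of its $n$th pull.

Take independent standard exponential variables $E_n$. After initialization, pull $a$ for the $(n+1)$th time when the sum of $-\log(1-\omega_t)$, accumulated at count $n$, first reaches $E_n$. In other rounds, choose among the remaining arms with their conditional probabilities. By memorylessness, this process has the law of TS.

Let $\mathcal G$ be the intersection of the following events.

- **(G1)** $N_{a^\star}(t_0)\ge t_0/2$, $\min_jN_j(t_0)\ge\epsilon L$, and $N_a(t_0)\le3n_0/4$.
- **(G2)** $|y_{j,n}-\theta_j|\le\delta$ for all $j$ and all $n\ge\epsilon L$. For the optimal arm, the deviation is at most $T^{-1/5}$ for all $n\ge t_0/2$.
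- **(G3)** For $i\le2n_0$, we have $|Y_i|\le\ell$ and $e^{-\ell}\le E_i\le\ell$. In this range, every run of at least $m$ consecutive $W_i$ has average at least $J_a/2$.

By Chernoff and union bounds, (G2) and (G3) fail with negligible probability. By Lemma 8, and by Markov's inequality in (18) with $t=t_0$ and $\kappa=1/4$, (G1) fails with probability $\widetilde O(1/L)$.

Under (G2) and (G3), Taylor's formula gives, for $\epsilon L+1\le n\le2n_0$,

$$\begin{aligned}nJ(y_n)-(n-1)J(y_{n-1})&=J(y_n)+\nabla J(y_n)\cdot(Y_n-y_n)+\widetilde O(1/L)\\&=W_n+n^{-1/2}Z_n^\top H(Y_n-\theta)+\widetilde O(1/L).\end{aligned} \tag{19}$$

### C.2 The selection probability

For $(y,b)$ near $(\theta,\mu^\star)$, the function $D(y,\cdot)$ has a unique minimizer on $\{\mu\ge b\}$. The minimizer lies on the boundary and has positive normal derivative, because the only critical point of $D(y,\cdot)$ is $y$. Its tangential Hessian is positive definite.

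Laplace's method therefore applies, with (16) controlling the region away from the minimizer. The normal direction contributes $n^{-1}$, the tangential directions contribute $n^{-(d-1)/2}$, and the normalizer contributes $n^{d/2}$. Thus

$$\Pi_0(\mu_a\ge b)=c(y,b)\,n^{-1/2}e^{-nK_{\inf}(y,b)}\{1+O(n^{-1/2})\}, \tag{20}$$

with $c$ smooth and positive. For $n\ge\epsilon L$, all but a negligible fraction of this mass lies within $\delta$ of the minimizer.

Work on $\mathcal G$, with $t\ge t_0$ and $n=N_a(t)\le2n_0$. Under $\Pi_0$, bound (16) has two consequences:

- The draw of the optimal arm is within $2T^{-1/5}$ of its true parameter, except with probability $e^{-T^{1/11}}$.
- Every other draw is within $2\delta$ of its true parameter, except with negligible probability.

The draws are independent. Hence the probability that $a$ has the largest draw is sandwiched, up to negligible relative error, by (20) with $b=\mu^\star\pm2T^{-1/5}$.

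Let $\boldsymbol\theta^+$ be the instance with $\theta_a$ replaced by $\theta_a^+$. Given that $a$ has the largest draw, the drawn instance is within $O(\delta)$ of $\boldsymbol\theta^+$, except with negligible probability.

Both $G_t$ and $1/G_t$ are $\widetilde O(1)$ everywhere. On compact subsets of $\Theta^K$, including ties, $G_t(\boldsymbol\vartheta)$ is Lipschitz in $(M_t,\boldsymbol\vartheta)$ with constant $\widetilde O(1)$. This holds because $K_{\inf}$ is locally Lipschitz and $x\mapsto[x^{-1/2}]_M$ is $M^3$-Lipschitz. Consequently

$$\omega_t=\frac{G_{t\wedge T}(\boldsymbol\theta^+)}{G_{t\wedge T}(\boldsymbol\theta)}\,c(\theta,\mu^\star)\,n^{-1/2}e^{-nJ(y_n)}\{1+\widetilde O(L^{-1/2})\}. \tag{21}$$

### C.3 Reduction to a boundary crossing

On $\mathcal G$, equation (21) gives, for $N_a(t_0)<n\le2n_0$,

$$\tau_{n+1}-\tau_n=E_n\exp\{nJ(y_n)+O(\log L)\}.$$

When $n=N_a(t_0)$, the same upper bound holds for $\tau_{n+1}-t_0$.

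Suppose $|n-n_0|\le2\ell^2\sqrt L$. The last display gives $\log\tau_n\ge L-\widetilde O(\sqrt L)$, so $M_{t\wedge T}=M_T+\widetilde O(L^{-1/2})$ throughout the wait. The prefactor in (21) is then constant up to relative error $\widetilde O(L^{-1/2})$. For a deterministic $c_T=O(\log L)$,

$$\tau_{n+1}-\tau_n=E_n\exp\{nJ(y_n)-c_T+\widetilde O(L^{-1/2})\}.$$

Put $n_\pm=\lfloor n_0\pm\ell^2\sqrt L\rfloor$ and $L'=L+c_T$. Define

$$\zeta_n=\log\sum_{i=0}^{m-1}E_{n-i}\,e^{-(W_{n-i+1}+\dots+W_n)},\qquad V_n=nJ(y_n)+\zeta_n.$$

For $n_-\le n\le n_+$, sum the waits up to $\tau_{n+1}$. By (19), the last $m$ of them total $\exp\{V_n-c_T+\widetilde O(L^{-1/2})\}$. By (19) and (G3), all earlier rounds total at most

$$t_0+\exp\{nJ(y_n)-mJ_a/4+O(\log L)\}.$$

This is negligible in relative terms, since $\zeta_n\ge-\ell$ and $nJ(y_n)\sim L$.

Now $N>n$ exactly when $\tau_{n+1}\le T$. On $\mathcal G$ we conclude that

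$$\mathbf 1\{N>n\}=\mathbf 1\{V_n\le L'\}\quad\text{unless}\quad|V_n-L'|\le\widetilde O(L^{-1/2}). \tag{22}$$

Also $V_{n_-}<L'-1$ and $V_{n_+}>L'+1$, so $n_-<N\le n_+$.

### C.4 The joint density

Integrating (17) and inverting the marginal distribution function gives

$$Q_{a,T}(\alpha)=\mu(y_N)+N^{-1/2}\big\{\sigma(y_N)z+N^{-1/2}\gamma(\mathbf y)+\widetilde O(1/L)\big\}, \tag{23}$$

where $\gamma$ is smooth and does not depend on $T$. Define a vector $v=v(n)\in\mathbb R^d$ by

$$v_1=e_1\cdot Z_n+n^{-1/2}\{z\nabla\sigma(\theta)\cdot Z_n+\gamma(\boldsymbol\theta)\},\qquad v_2=\sqrt n\{J(y_n)-J_a\}.$$

Complete the rows $e_1^\top,g^\top$ to an invertible matrix $F$, and let the remaining coordinates of $v$ be those of $FZ_n$. Put $\chi_n=\mathbf 1\{v_1(n)\ge-\sigma z\}$. By (23), on $\mathcal G$,

$$\mathbf 1\{\mu_a\le Q_{a,T}(\alpha)\}=\chi_N\quad\text{unless}\quad|v_1(N)+\sigma z|\le\widetilde O(1/L). \tag{24}$$

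We use the Edgeworth expansion for densities (Bhattacharya & Rao, 1976, Theorem 19.2). For iid vectors with all moments finite and a bounded density for some convolution power, the density of $Z_n$ is

$$\varphi_\Sigma(x)\{1+n^{-1/2}P_0(x)\}+O(1/n)$$

uniformly in $x$. Here $P_0$ is a cubic determined by the cumulants.

The remainder is locally uniform in $\theta$. Indeed, Assumption 2 bounds the integral of a power of the characteristic function. Continuity in total variation keeps its modulus uniformly below one away from the origin.

Let $\mathcal B_n$ be the block $(Y_{n-m+1},\dots,Y_n,E_{n-m},\dots,E_n)$. Call it *typical* if its entries satisfy the bounds in (G3). Let $B_n$ be the sum of $Y_i-\theta$ over the block. Then

$$Z_n=\sqrt{1-m/n}\,Z_{n-m}+B_n/\sqrt n,$$

and $Z_{n-m}$ is independent of the block.

On the ball $\{|y_n-\theta|\le\delta\}$, the map $Z_n\mapsto v$ equals $F$ plus $n^{-1/2}$ times a fixed quadratic polynomial, up to $\widetilde O(1/L)$ in $C^1$. It is therefore injective. Change variables and put $\Omega=F\Sigma F^\top$. Given a typical block, the law of $v$ restricted to this event has density

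$$\varphi_\Omega(v)\Big\{1+\frac{P(v)+B_n^\top\Sigma^{-1}F^{-1}v}{\sqrt n}\Big\}+\widetilde O(1/L), \tag{25}$$

supported in a ball of radius $\widetilde O(1)$. Off the support, the main term of (25) is negligible. The polynomial $P$ depends continuously on the instance. It does not depend on $n$, $T$ or the block.

In particular, under this law, $(v_1,v_2)$ falls in a given rectangle with probability at most $\widetilde O(1)$ times its area.

### C.5 Replacing the stopping rule

Define

$$\Xi=\sum_{n_-<n\le n_+}\big(\mathbf 1\{V_{n-1}\le L'\}-\mathbf 1\{V_n\le L'\}\big)\chi_n.$$

On $\mathcal G$, summation by parts gives

$$\chi_N-\Xi=\sum_{n_-<n<n_+}\big(\mathbf 1\{N>n\}-\mathbf 1\{V_n\le L'\}\big)(\chi_{n+1}-\chi_n).$$

A nonzero term imposes two constraints. By (22), $v_2(n)$ lies in an interval of length $\widetilde O(1/L)$ determined by $\mathcal B_n$. Since $\chi_{n+1}\ne\chi_n$, also $|v_1(n)+\sigma z|\le\widetilde O(L^{-1/2})$. Each term is thus nonzero with probability $\widetilde O(L^{-3/2})$. There are $\widetilde O(\sqrt L)$ terms, so their total contribution is $\widetilde O(1/L)$.

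The exception in (24) obeys the same bound. The event $N=n$ confines $v_2(n)$ to an interval of length $\widetilde O(L^{-1/2})$, and the exception confines $v_1(n)$ to one of length $\widetilde O(1/L)$.

It remains to consider $\mathcal G^c$. Under (G2) and (G3) alone, (19) shows that only $\widetilde O(1)$ indices have $V_n$ within $\widetilde O(1)$ of $L'$. Hence $|\Xi|=\widetilde O(1)$ there, and failure of (G1) contributes $\widetilde O(1/L)$. Failure of (G2) or (G3) contributes a negligible amount. Therefore

$$\mathbb P\{\mu_a\le Q_{a,T}(\alpha)\}=\mathbb E\,\Xi+\widetilde O(1/L). \tag{26}$$

### C.6 Summing over the crossing time

Put $x_n=(L'-nJ_a)/\sqrt n$ and $\Delta_n=W_n+\zeta_n-\zeta_{n-1}$. The sequence $\zeta_n$ is stationary, and $B_n$ includes every observation entering $\zeta_n$ or $\zeta_{n-1}$. Thus $\mathbb E\zeta_n=\mathbb E\zeta_{n-1}$ and $\mathbb E[\zeta_nB_n]=\mathbb E[\zeta_{n-1}B_n]$. It follows that

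$$\mathbb E\Delta_n=J_a,\qquad \mathbb E[\Delta_nB_n]=\Sigma g. \tag{27}$$

All fixed moments of these variables are $\widetilde O(1)$. Restricting to typical blocks therefore changes their expectations negligibly.

The event $V_n\le L'$ is $\sqrt n(v_2-x_n)\le-\zeta_n$. By (19), the event $V_{n-1}\le L'$ is

$$\sqrt n(v_2-x_n)\le\Delta_n-\zeta_n+n^{-1/2}Z_n^\top H(Y_n-\theta)+\widetilde O(1/L).$$

Let $\bar v$ be $v$ with $v_2$ replaced by $x_n$. Between the two thresholds, $Z_n=F^{-1}\bar v+\widetilde O(L^{-1/2})$. The signed integral of (25) over $v_2$ between them is therefore

$$\frac{\Delta_n\varphi_\Omega}{\sqrt n}+\frac{\varphi_\Omega}{n}\Big\{\Delta_n\big(P+B_n^\top\Sigma^{-1}F^{-1}\bar v\big)+(F^{-1}\bar v)^\top H(Y_n-\theta)\Big\}+\frac{\Delta_n(\Delta_n-2\zeta_n)}{2n}\,\partial_2\varphi_\Omega,$$

evaluated at $\bar v$, with error $\widetilde O(L^{-3/2})$.

Average over the block. The term containing $H$ has mean zero, and $g^\top F^{-1}\bar v=x_n$. By (27), the $n$th term of $\mathbb E\,\Xi$ is

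$$\frac1{\sqrt n}\int_{v_1\ge-\sigma z}\Big[J_a\varphi_\Omega+\frac{(J_aP+x_n)\varphi_\Omega+\kappa_T\,\partial_2\varphi_\Omega}{\sqrt n}\Big](\bar v)\prod_{i\ne2}dv_i+\widetilde O(L^{-3/2}), \tag{28}$$

where $\kappa_T=\widetilde O(1)$ does not depend on $n$.

As a function of real $n$, the main term of (28) has second derivative $\widetilde O(L^{-3/2})$. By the midpoint rule, its sum equals its integral up to $\widetilde O(1/L)$. Substitute $v_2=x_n$, for which

$$\frac{dn}{\sqrt n}=\frac{|dv_2|}{J_a+v_2/(2\sqrt n)},\qquad n^{-1/2}=n_0^{-1/2}+\widetilde O(1/L).$$

The range of $v_2$ extends to $\mathbb R$ with negligible error. The term $\partial_2\varphi_\Omega$ then integrates to zero. Since $\Omega_{11}=\sigma^2$,

$$\mathbb E\,\Xi=\alpha+\sqrt{\frac{J_a}L}\int_{v_1\ge-\sigma z}\Big\{P(v)+\frac{v_2}{2J_a}\Big\}\varphi_\Omega(v)\,dv+\widetilde O(1/L). \tag{29}$$

By (26) and (29), $\mathcal E_{a,T}=e(\boldsymbol\theta)L^{-1/2}+\widetilde O(1/L)$ locally uniformly. The coefficient $e$ is continuous and does not depend on $T$.

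TS is optimal by part (a), so Theorem 3 applies. For every smooth $\xi$ supported near the instance, it gives

$$\int\xi\,\pi\,e\,d\boldsymbol\theta=\varphi(z)\int\xi\,\partial_{\mu_a}\big(\pi\sigma_a\sqrt{J_a}\big)\,d\boldsymbol\theta.$$

This identifies $e$ and proves (10).

### C.7 Proof of part (c)

By (6), the prior $\pi^\dagger_T$ satisfies the hypotheses of (b), and $\pi^\dagger\sigma_a\sqrt{J_a}$ does not depend on $\mu_a$. This proves the claim for suboptimal means.

On $\mathcal G$, the posterior of $\mu_{a^\star}$ lies within $2T^{-1/5}$ of $\mu^\star$, except for negligible mass. The posterior $\alpha$-quantile of the gap is therefore $\mu^\star-Q_{a,T}(1-\alpha)+\widetilde O(L^{-3/2})$. This perturbation is within the tolerance of (24), so the same calculation proves the claim for gaps.

For the optimal arm, (18) gives $N_{a^\star}(T)\ge T-\sqrt T$ except with probability $T^{-1/2+o(1)}$. By Kolmogorov's maximal inequality, its standardized sample mean differs from that of its first $T$ stream entries by $O(T^{-1/8})$, except with probability $O(T^{-1/4})$. The Berry–Esseen theorem and expansion (23) for that arm give coverage error $\widetilde O(1/L)$.

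All bounds are locally uniform, so a finite cover gives uniformity on compact sets. □
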